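# The limits of pairwise differences under unknown nonlinear transform

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yi, Wang, Caramanis and Liu estimate the direction of a Gaussian single-index model from differences of covariates and squared differences of responses, under a moment condition on the unknown link. We determine what any estimator can achieve from these data. The moment condition can be removed: for every nonconstant link, an $s$-sparse direction in $\mathbb R^p$ can be estimated at the rate $\sqrt{s\log(ep/s)/n}$. The dependence on the signal strength $\tau$, however, cannot be made polynomial. For binary responses, the minimax sample complexity is $s\log(ep/s)$ times $\exp(\Theta(\tau^{-2}\log^2(1/\tau)))$. The lower bound holds for a known, smooth, monotone link, for which raw samples need only a factor $O(\tau^{-2})$. With three or more labels, or with real responses, the factor becomes $\exp(\exp(\Theta(\tau^{-2})))$. The proof also gives the sharp stability rate in Hardy's uncertainty principle, which is $(\log\log(1/\delta))^{-1/2}$.

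## 1 Introduction

Let $X\sim\mathcal N(0,I_p)$, and suppose that a response $Y$ depends on $X$ only through $Z=\langle X,\beta^*\rangle$. The law of $Y$ given $Z$ is unknown. The vector $\beta^*$ lies in the set $\mathcal B$ of $s$-sparse unit vectors, where $2\le s\le p$. Its sign is not identifiable, so we measure error by $\operatorname{dist}(\beta,\beta')=\min_\pm\|\beta\pm\beta'\|$. We write $d=s\log(ep/s)$.

Yi et al. (2015) treat the one-bit model
$$\mathbb P(Y=1\mid X)=\tfrac12+\tfrac12f(Z),\qquad Y\in\{-1,1\}.\tag{1.1}$$
They split $2n$ samples into $n$ disjoint pairs and keep only the differences $\Delta x_i$ and the squared differences $\Delta y_i^2$. Their estimator is an eigenvector of
$$M=\frac1n\sum_i\Delta y_i^2\,\Delta x_i\Delta x_i^\top\quad\text{or}\quad M'=\frac1n\sum_i(4-\Delta y_i^2)\,\Delta x_i\Delta x_i^\top .$$
It covers both odd and even links, provided that
$$\phi(f):=\mu_1^2-\mu_0\mu_2+\mu_0^2\ne0,\qquad \mu_j:=\mathbb E[f(Z)Z^j].$$
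The error bounds diverge as $\phi(f)\to0$, even when $Y$ remains correlated with $Z$. We ask how much of this comes from using a second moment, and how much from differencing itself. We therefore allow every estimator based on
$$(\Delta x_i,o_i),\qquad i=1,\dots,n,\tag{1.2}$$
where the *outcome* $o_i$ is $\Delta y_i^2$. For categorical responses, $o_i$ records whether the two labels agree.

**Main contributions.** Differencing never destroys identifiability. One polynomial-time algorithm attains the rate $\sqrt{d/n}$ for every nonconstant link, once $n$ is large enough (Theorem 3.5).

Our main result determines the cost of differencing. Let $\tau$ be the size of the first two Hermite coefficients of the link, which is $\max\{|\mu_1|,|\mu_2-\mu_0|\}$ in model (1.1). The number of pairs necessary and sufficient for error $\varepsilon$ is $d/\varepsilon^2$ times the following factor (Corollary 3.8).

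| Response | Factor |
|---|---|
| Two labels | $\exp\big(\Theta(\tau^{-2}\log^2(1/\tau))\big)$ |
| Three or more labels | $\exp\big(\exp(\Theta(\tau^{-2}))\big)$ |
| Real-valued | $\exp\big(\exp(\Theta(\tau^{-2}))\big)$ |

The lower bounds are information-theoretic. They hold for known links for which raw samples need only the factor $O(\tau^{-2})$. They concern the disjoint pairs in (1.2), since the differences of all pairs would determine the covariates up to one common shift.

The results rest on Hardy's uncertainty principle (Hardy, 1933): if a function and its Fourier transform are both $O(e^{-x^2/2})$, then the function is a multiple of $e^{-x^2/2}$. We determine how stable this statement is under an additive error (Theorem 3.9).

**Related works.** The matrix $M'$ is a binary instance of simple contour regression (Li, Zha and Chiaromonte, 2005). That method uses covariate differences and absolute response differences, and its guarantee assumes a strict inequality between conditional variances. Differences with same/different labels are also used in metric learning (Köstinger et al., 2012). With raw samples and $\mu_1\neq0$, the linear estimator of Plan, Vershynin and Yudovina (2017) has error $O(|\mu_1|^{-1}\sqrt{d/n})$. Our estimator differentiates a weighted characteristic function away from the origin, an idea found in Blanchard et al. (2006) and Goyal, Vempala and Xiao (2014).

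Damian et al. (2024) relate the computational cost of single-index models to the generative exponent, and Chen et al. (2026) treat sparse directions. The tradeoff in Theorem 3.5(b) and Proposition 3.6 is an instance of that phenomenon. Our contribution there is to show that the exponent stays finite after differencing, and to determine how large it can be. Our use of duality to match Gaussian moments follows Diakonikolas et al. (2021).

For two labels, the closest analytic results concern the stability of Cramér's theorem. They are due to Sapogov, Maloshevskii, and Chistyakov and Golinskii; see Bobkov, Chistyakov and Götze (2015). We borrow the device of taking a logarithm in a zero-free disc. Those results approximate a distribution by a Gaussian with a fitted mean. Here the shift of the mean is itself the signal to be bounded.

For Hardy's theorem, see the survey of Fernández-Bertolin and Malinnikova (2021). Vemuri (2008) relaxes the Gaussian exponent, and Lysen (2026) imposes the bounds only on discrete sets. To our knowledge, neither the stability rate under an additive error nor the sample complexity of (1.2) was previously known.

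## 2 Example models

Let $(X',Y')$ be an independent copy of $(X,Y)$, with index $Z'$, and let $O$ be the outcome of this pair. Each model below has a feature map $\psi$ into the unit sphere of a real Hilbert space, such that
$$S:=\langle\psi(Y),\psi(Y')\rangle$$
is a function of $O$. We call $f(z):=\mathbb E[\psi(Y)\mid Z=z]$ the *link*. In each model, the integral of $\psi$ determines a finite signed measure. Thus $f$ determines the conditional law of $Y$, and $f$ is almost everywhere constant exactly when $Y$ is independent of $X$.

### 2.1 One-bit responses

Take $O=(Y-Y')^2$ and $\psi(y)=y$. Then $S=1-O/2$, and $f$ is the link in (1.1).

### 2.2 Categorical responses

Let $Y\in\{1,\dots,K\}$ with $K\ge3$. Take $\psi(y)=e_y$ and $O=S=\mathbf 1\{Y=Y'\}$.

In this model and the previous one, the reduction to (1.2) can be unavoidable. Suppose each pair is recorded with its own unknown covariate offset and its own unknown permutation of the labels. The data (1.2) remain available. Conversely, draw the offsets from $\mathcal N(0,\sigma^2I_p)$ and the permutations uniformly. As $\sigma\to\infty$, the recorded data can be simulated from (1.2) with vanishing total variation error. The two problems therefore have the same minimax risk.

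### 2.3 Real responses

Let $Y\in\mathbb R$ and $O=(Y-Y')^2$. Take $\psi(y)$ to be the function $t\mapsto(\cos ty,\sin ty)$ in $L^2(\mathcal N(0,1);\mathbb R^2)$. Then $S=e^{-O/2}$.

## 3 Main results

The results apply to all three models unless stated otherwise. The letters $c,C$ denote positive absolute constants that may change between occurrences, and $\tau_0$ is a sufficiently small absolute constant. Put
$$\kappa(\tau)=\begin{cases}\tau^{-2}\log^2(1/\tau)&\text{for one-bit responses},\\ \exp(\tau^{-2})&\text{for categorical or real responses}.\end{cases}$$
For $a\ge1$ and $\tau\le1/e$ we have $\kappa(\tau/a)\ge a\kappa(\tau)$. Constant multiples of $\kappa$ can therefore be absorbed into its argument.

### 3.1 Conditions for success

For a function $u$ with $\mathbb E|u(Z)|^2<\infty$, define the entire function
$$\mathcal Wu(w)=\mathbb E\big[u(Z)e^{wZ-w^2/2}\big]=\sum_{j\ge0}\mathbb E[u(Z)\mathrm{He}_j(Z)]\frac{w^j}{j!},$$
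where $\mathrm{He}_j$ is the monic Hermite polynomial. For real $x,y$,
$$\mathcal Wu(x)=\mathbb Eu(Z+x),\qquad \mathcal Wu(\mathrm iy)=e^{y^2/2}\mathbb E[u(Z)e^{\mathrm iyZ}],\qquad|\mathcal Wu(x+\mathrm iy)|\le\|u\|_\infty e^{y^2/2}.\tag{3.1}$$
For bounded vector-valued $u$ with real orthonormal coordinates $u_a$, put
$$H_u(w)=\mathbb E\big[\langle u(Z),u(Z')\rangle e^{w(Z-Z')-w^2}\big]=\sum_a\mathcal Wu_a(w)\,\mathcal Wu_a(-w).$$
For the link, write $F=\mathcal Wf$. Then
$$H_f(w)=\mathbb E\big[Se^{w(Z-Z')-w^2}\big],\qquad\gamma(t):=H_f(\mathrm it)=\|F(\mathrm it)\|^2\quad(t\in\mathbb R).\tag{3.2}$$

**Definition 3.1.** The *strength* of $f$ is $\tau(f)=\max\{\|F'(0)\|,\|F''(0)\|\}$. Its *order* $k(f)$ is the multiplicity of the zero of $H_f-H_f(0)$ at the origin.

In the one-bit model,
$$H_f(w)=F(w)F(-w)=\mu_0^2-\phi(f)w^2+O(w^4).$$
The condition $\phi(f)\ne0$ thus says that $k(f)=2$. It excludes one-bit phase retrieval, $f(z)=\operatorname{sign}(|z|-\theta)$, when $\theta$ is the median of $|Z|$. There $\mu_0=\mu_1=0$ and $\mu_2>0$, so $k(f)=4$.

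**Lemma 3.2.** Every nonconstant link has finite order.

*Proof.* If $H_f$ is constant, then (3.2) shows that each $F_a$ is bounded on the imaginary axis. By (3.1), the function $f_a(x)e^{-x^2/2}$ satisfies the hypotheses of Hardy's theorem. Hence each $f_a$ is constant. ∎

This property is sensitive to the design. Let the coordinates of $X$ be independent with density $\varrho(z)\propto(1-\tau\tanh z)e^{-z^2/2}$, where $0<\tau\le1/3$. Take $\beta^*=e_j$ and the increasing one-bit link $f(z)=\varrho(-z)/(2\varrho(z))$. Then $|\widehat{f\varrho}|^2=|\widehat\varrho|^2/4$, so $O$ is independent of $X-X'$ and $j$ cannot be identified.

The next lemma makes Lemma 3.2 quantitative.

**Lemma 3.3.** There is an absolute constant $c_1>0$ with the following property. If $0<\tau\le\tau_0$, $\tau(f)\ge\tau$ and $R^2=\kappa(c_1\tau)$, then
$$\max_{|t|\le R}|\gamma(t)-\gamma(0)|>e^{-14R^2}\qquad\text{and}\qquad k(f)<e^6R^2 .$$

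*Proof.* See §4.1. ∎

### 3.2 Moment estimator

Let $S_i$ be the value of $S$ for pair $i$. For $v\in\mathbb R^p$, define
$$V(v)=\frac{e^{\|v\|^2}}n\sum_{i=1}^nS_i\big(2v\cos\langle v,\Delta x_i\rangle-\Delta x_i\sin\langle v,\Delta x_i\rangle\big).$$

**Lemma 3.4.** For every $v$, we have $\mathbb EV(v)=\gamma'(\langle v,\beta^*\rangle)\beta^*$.

*Proof.* The component of $X-X'$ orthogonal to $\beta^*$ is independent of $(S,Z-Z')$. Hence (3.2) gives
$$\mathbb E\big[Se^{\|v\|^2}\cos\langle v,X-X'\rangle\big]=\gamma(\langle v,\beta^*\rangle).$$
Now differentiate in $v$. ∎

In the one-bit model, the Jacobian of $V$ at zero is $(M-M')/4$ plus a multiple of the identity. So $V$ extends the power step of Yi et al. to nonzero frequencies.

For a compact set $\mathcal V\subset\mathbb R^p$, let $\widehat\beta(\mathcal V)$ be the first component of a maximizer of
$$\langle\beta,V(v)\rangle\qquad\text{over }(\beta,v)\in\mathcal B\times\mathcal V .$$
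For fixed $v$, the maximizer keeps the $s$ largest entries of $V(v)$ in magnitude and normalizes them.

### 3.3 Recovery

Let $\mathcal V_R$ be the set of $s$-sparse vectors of norm at most $R$. Let $\mathcal T=\{2^{-l}:l=0,\dots,\lfloor\log_2n\rfloor\}$.

**Algorithm 1.**

1. Compute $\beta^0=\widehat\beta(\{te_j:t\in\mathcal T,\ 1\le j\le p\})$.
2. Output $\beta^1=\widehat\beta(\{t\beta^0:t\in\mathcal T\})$.

This algorithm runs in polynomial time and uses no information about the link.

**Theorem 3.5.**

(a) Let $0<\tau\le\tau_0$ and $R^2=\kappa(c_1\tau)$. For all $n$ and all links with $\tau(f)\ge\tau$,
$$\mathbb E\operatorname{dist}\big(\widehat\beta(\mathcal V_R),\beta^*\big)\le e^{\kappa(c\tau)}\sqrt{d/n}.$$

(b) Every nonconstant link has a constant $C_f$ such that, if $n\ge C_fs^{k(f)}\log(ep/s)$, then with probability at least $1-e^{-d}$,
$$\operatorname{dist}(\beta^1,\beta^*)\le C_f\sqrt{d/n}.$$

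*Proof.* See §4.2. ∎

When $k(f)=2$, part (b) recovers the sample size $s^2\log p$ of Yi et al. For $s\le\sqrt p$, the exponent $k(f)$ matches the following low-degree bound for detection. Such bounds are evidence of computational hardness rather than a proof of it (Kunisky, Wein and Bandeira, 2019).

**Proposition 3.6.** Consider a nonconstant one-bit or categorical link. Put $r=\min\{s,\lfloor\sqrt p\rfloor\}$, and let $\beta^*$ be the normalized indicator of a uniformly random $r$-set. Let $L$ be the likelihood ratio of (1.2) against the null in which all differences and outcomes are independent, with the same marginals. Its projection onto functions of degree at most $D$ in the differences satisfies
$$\|L^{\le D}\|^2\le\exp\big(n(D/r)^{k(f)}\big).$$

*Proof.* See §4.3. ∎

### 3.4 Minimax lower bound

**Theorem 3.7.** For every $0<\tau\le\tau_0$, there is a link $f$ with $\|F'(0)\|\ge\tau$ and $k(f)\ge\kappa(C\tau)$ such that, for all $n,s,p$,
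$$\inf_{\widehat\beta}\sup_{\beta^*\in\mathcal B}\mathbb E\operatorname{dist}(\widehat\beta,\beta^*)\ge c\min\Big\{1,\ e^{\kappa(C\tau)}\sqrt{d/n}\Big\}.$$
The infimum is over all estimators based on (1.2), including those that know $f$. In the one-bit model, $f$ is smooth, nondecreasing and $1$-Lipschitz, with $|f|\le1/2$ and $\mu_0>0$.

*Proof.* See §4.4. ∎

For these links there is a function $\chi$, bounded by one, such that $\mathbb E[\chi(Y)X]$ is a multiple of $\beta^*$ of length at least $c\tau$. The linear estimator on raw samples therefore has error $O(\tau^{-1}\sqrt{d/n})$.

Let $\mathcal R(n,\tau)$ be the minimax risk from (1.2) over $\beta^*\in\mathcal B$ and all links of strength at least $\tau$.

**Corollary 3.8.** For $0<\tau\le\tau_0$,
$$c\min\{1,e^{\kappa(C\tau)}\sqrt{d/n}\}\le\mathcal R(n,\tau)\le\min\{\sqrt2,e^{\kappa(c\tau)}\sqrt{d/n}\}.$$
The largest order of a link of strength at least $\tau$ lies between $\kappa(C\tau)$ and $\kappa(c\tau)$.

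*Proof.* Combine Lemma 3.3 with Theorems 3.5(a) and 3.7. ∎

The one-bit lower bound on $\mathcal R(n,\tau)$ persists if we require $\phi(f)>0$. Indeed, our hard link satisfies $\phi(f-\eta)=\eta\mu_1^2/\mu_0>0$ for $\eta>0$. This shift preserves the strength, and the laws of the data converge in total variation as $\eta\to0$.

The gap between two and three labels has a simple source. With two labels, an invisible link would solve $F(w)F(-w)=\text{const}$. A nonzero solution has no zeros, which strongly limits its variation. With three labels, the equation becomes
$$A(w)A(-w)+B(w)B(-w)=\text{const}.$$
Now $A$ and $B$ may have zeros, and they can vary much faster.

### 3.5 Stability of Hardy's uncertainty principle

Write $G(x)=e^{-x^2/2}$ and $\widehat h(t)=(2\pi)^{-1/2}\int h(x)e^{-\mathrm itx}\,dx$. For $1\le q\le\infty$, define
$$\omega_q(\delta)=\sup\Big\{\inf_{a\in\mathbb C}\|\widehat h-aG\|_q\ :\ |h|\le G,\ \ \big\|(|\widehat h|-G)_+\big\|_q\le\delta\Big\}.$$
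The norms are taken with respect to Lebesgue measure. Hardy's theorem says that $\omega_q(0)=0$.

**Theorem 3.9.** For all sufficiently small $\delta>0$, uniformly in $q$,
$$\frac c{\sqrt{\log\log(1/\delta)}}\le\omega_q(\delta)\le\frac C{\sqrt{\log\log(1/\delta)}}.$$

*Proof.* See §4.5. ∎

## 4 Proofs

In the analytic arguments we write $w=x+\mathrm iy=re^{\mathrm i\theta}$. An entire function is called *real* if it is real on $\mathbb R$.

### 4.1 Proof of Lemma 3.3

We use the two-constants inequality in the following form. Let $\Phi$ be analytic on $|w|\le R$, bounded there by $M_1$, and bounded by $M_0\le M_1$ on a diameter. If $|w|\le R/2$ and $w$ has distance $a$ from that diameter, then
$$|\Phi(w)|\le M_0(M_1/M_0)^{\min\{2a/R,\,2/3\}}.\tag{4.1}$$
This follows from the maximum principle in a half-disc, whose arc has harmonic measure $\frac2\pi\arctan\frac{2Ra}{R^2-|w|^2}$.

**Lemma 4.1.** Let $R$ be sufficiently large. Suppose $\Phi$ is entire, $|\Phi(w)|\le e^{y^2/2}$ everywhere, and $|\Phi(\mathrm iy)|\le1$ for $|y|\le R$. Then $|\Phi(w)|\le e^{36}$ for $|w|\le\sqrt{\log R}$.

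*Proof.* By reflection, it suffices to treat the first quadrant. Inequality (4.1) gives $\log|\Phi|\le Rx$ for $r\le R/2$. On the arc $r=R/2$, use this bound when $y\ge x$ and the bound $y^2/2$ when $y\le x$. In both cases,
$$\log|\Phi|\le3xy\qquad(r=R/2).\tag{4.2}$$

Put $\ell=2\pi+2\log(R/(2r))$ and $\sigma=\pi-2\theta$. Since $\ell+\mathrm i\sigma$ is a constant minus $2\log w$, the function
$$J(w)=24\operatorname{Im}\frac{w^2}{\ell+\mathrm i\sigma}=24r^2\,\frac{\ell\sin\sigma+\sigma\cos\sigma}{\ell^2+\sigma^2}$$
is harmonic in
$$\Omega=\{0<r<R/2,\ x>0,\ y>2\pi x/\ell\}.$$
It tends to zero at the origin.

On $\overline\Omega\setminus\{0\}$ we have $|\sigma\cos\sigma|\le\frac12\ell\sin\sigma$. For $\theta\ge\pi/4$, this follows from $0\le\sigma\cos\sigma\le\sin\sigma$. For $\theta\le\pi/4$, it follows from $\sin\sigma=\sin2\theta\ge\tan\theta\ge2\pi/\ell$. Since $\sigma\le\ell/2$ and $r^2\sin\sigma=2xy$, we obtain
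$$19xy/\ell\le J\le72xy/\ell .$$

We now check that $\log|\Phi|\le J$ on $\partial\Omega$. On the imaginary axis this is the hypothesis. On the arc it follows from (4.2), because $19/(2\pi)>3$. On the curve $y=2\pi x/\ell$, and also below it, we have $\log|\Phi|\le y^2/2\le\pi xy/\ell$.

The maximum principle therefore gives $\log|\Phi|\le72xy/\ell$ throughout the quarter-disc. For $r\le\sqrt{\log R}$, we have $\ell\ge\log R$ and $xy\le\frac12\log R$. ∎

To prove Lemma 3.3, suppose for a contradiction that
$$|\gamma(t)-\gamma(0)|\le e^{-14R^2}\qquad(|t|\le R).\tag{4.3}$$

**Categorical and real responses.** By (3.2), $\|F(\mathrm it)\|^2\le2$ for $|t|\le R$. Apply Lemma 4.1 to $\langle e,F\rangle/2$ for each real unit vector $e$. Cauchy's estimates give
$$\tau(f)\le C/\sqrt{\log R}.\tag{4.4}$$

**One-bit responses.** We show that
$$\tau(f)\le C(\log R)/R.\tag{4.5}$$
Since $|H_f(w)-\mu_0^2|\le2e^{|w|^2}$, inequalities (4.1) and (4.3) give
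$$|F(w)F(-w)-\mu_0^2|\le2e^{-4R^2}\qquad(|w|\le R/2).$$

If $\mu_0^2\le4e^{-4R^2}$, then $|F(\mathrm it)|\le3e^{-2R^2}$ for $|t|\le R$. By (4.1), $|F|\le2e^{-R^2/3}$ on $|w|\le R/2$, and (4.5) follows.

Otherwise $|F(w)F(-w)|\ge\mu_0^2/2$ on $|w|\le R/2$. There we can write $F=\mu_0e^h$, where $h(0)=0$ and $h$ is real on the real axis. By (3.1), $\operatorname{Re}h\le3R^2$. The Borel–Carathéodory inequality then gives $|h|\le6R^2$ on $|w|\le R/4$.

On the real diameter we have $\mu_0^2/2\le|F|\le1$, so $|h|\le\Lambda:=\log(2/|\mu_0|)$. Apply (4.1) to $h$ in the disc of radius $R/4$. For $|w|\le r_0:=R/(8\log R)$, this gives
$$|h(w)|\le\Lambda(9R^2)^{1/\log R}\le C\Lambda .$$
Thus $|h'(0)|\le C\Lambda/r_0$ and $|h''(0)|\le C\Lambda/r_0^2$. Finally,
$$F'(0)=\mu_0h'(0),\qquad F''(0)=\mu_0\big(h''(0)+h'(0)^2\big),\qquad|\mu_0|(\Lambda+\Lambda^2)\le C .$$
This proves (4.5).

**Conclusion.** With $R^2=\kappa(c_1\tau)$, the relevant bound (4.4) or (4.5) gives $\tau(f)\le Cc_1\tau$. This is a contradiction when $c_1$ is small, so (4.3) fails.

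If $k=k(f)\ge e^6R^2$, the Schwarz lemma in the disc of radius $\sqrt k$ gives
$$|\gamma(t)-\gamma(0)|\le2e^k(R/\sqrt k)^k\le2e^{-2k}\qquad(|t|\le R).$$
This would imply (4.3). Hence $k(f)<e^6R^2$. ∎

### 4.2 Proof of Theorem 3.5

For $R\ge1$, let
$$\mathcal E_R=\sup_{\beta\in\mathcal B,\ v\in\mathcal V_R}\langle\beta,V(v)-\mathbb EV(v)\rangle .$$
We first show that, for $n\ge d$ and $t\ge1$,
$$\mathbb P\big(\mathcal E_R>CtR^2e^{R^2}\sqrt{d/n}\big)\le e^{-td}.\tag{4.6}$$
After removing the factor $e^{\|v\|^2}\le e^{R^2}$, the summands are
$$S_i\big(2\langle\beta,v\rangle\cos\langle v,\Delta x_i\rangle-\langle\beta,\Delta x_i\rangle\sin\langle v,\Delta x_i\rangle\big).$$
They vanish at $v=0$. Sine and cosine are bounded and Lipschitz, and a product of two Gaussians is subexponential. The increments therefore have subexponential norm at most $CR^2$ times the distance $\|\beta-\beta'\|+\|v-v'\|/R$.

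In this distance, the index set has $2^{-l}$-nets of log-cardinality at most $Cd(l+1)$. Apply Bernstein's inequality and a union bound over all levels. With probability at least $1-e^{-td}$, every centered empirical increment between neighboring points of successive nets is at most $CtR^22^{-l}(l+1)\sqrt{d/n}$. Summing over $l$ proves (4.6).

Next, let $\mathcal V\subset\mathcal V_R$ and $a_*=\max_{v\in\mathcal V}|\gamma'(\langle v,\beta^*\rangle)|$. Let $(\widehat\beta,\widehat v)$ be the maximizer, and put $a=\gamma'(\langle\widehat v,\beta^*\rangle)$. Lemma 3.4 gives $|a|\ge a_*-2\mathcal E_R$.

Choose $\beta=\pm\beta^*$ so that $a\beta^*=|a|\beta$. Since $\widehat\beta-\beta$ is $2s$-sparse,
$$0\le\langle\widehat\beta-\beta,V(\widehat v)\rangle\le-\tfrac12|a|\,\|\widehat\beta-\beta\|^2+\sqrt2\,\mathcal E_R\|\widehat\beta-\beta\| .$$
Together with $\operatorname{dist}\le\sqrt2$, these inequalities give
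$$a_*\operatorname{dist}(\widehat\beta(\mathcal V),\beta^*)\le6\mathcal E_R.\tag{4.7}$$

**Part (a).** The claim is trivial for $n<d$. The set $\mathcal V_R$ contains $t\beta^*$ for all $|t|\le R$. Lemma 3.3 and the mean value theorem therefore give $a_*\ge e^{-14R^2}/R$. By (4.6) and (4.7), the risk is at most
$$CR^3e^{15R^2}\sqrt{d/n}\le e^{\kappa(c\tau)}\sqrt{d/n}.$$

**Part (b).** Let $k=k(f)$. There are $c_f>0$ and a power of two $t_f\le1$ such that $|\gamma'(t)|\ge c_f|t|^{k-1}$ for $|t|\le t_f$. We may assume $t_f\in\mathcal T$.

Work on the event $\mathcal E_1\le C\sqrt{d/n}$. Some coordinate of $\beta^*$ has magnitude at least $s^{-1/2}$, so the first step has $a_*\ge c_f(t_f/\sqrt s)^{k-1}$. By (4.7) and the assumed sample size, $\operatorname{dist}(\beta^0,\beta^*)\le1$. Thus $|\langle\beta^0,\beta^*\rangle|\ge1/2$, and the second step has $a_*\ge c_f(t_f/2)^{k-1}$.

Apply (4.7) again. This is valid although $\beta^0$ depends on the data, because $\mathcal E_1$ is a supremum over $\mathcal V_1$. ∎

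### 4.3 Proof of Proposition 3.6

Let $h_j=\mathrm{He}_j/\sqrt{j!}$. For fixed $\beta$, expand the likelihood ratio of one pair as
$$1+\sum_{j\ge1}a_j(O)\,h_j(\langle\Delta x,\beta\rangle/\sqrt2).$$
The outcome is binary and equivalent to $S$. Hence (3.2) gives $a_j=0$ for $1\le j<k:=k(f)$, and
$$\sum_{j\ge1}\mathbb Ea_j^2=\frac{\operatorname{Var}(\mathbb E[S\mid\Delta x])}{\operatorname{Var}(S)}\le1 .$$
For independent $\beta,\beta'$ from the prior, orthogonality yields
$$\|L^{\le D}\|^2\le\sum_{t\le D/k}\binom nt\,\mathbb E\langle\beta,\beta'\rangle^{kt}.$$
The variable $r\langle\beta,\beta'\rangle$ is hypergeometric, and its $j$th factorial moment is at most $(r^2/p)^j\le1$. Its $j$th moment is thus at most the number of partitions of a $j$-set, which is at most $j^j$. The sum is therefore bounded by $\sum_t(n(D/r)^k)^t/t!$. ∎

### 4.4 Proof of Theorem 3.7

We construct entire solutions of the two equations in §3.4, and then realize their first $k$ Taylor coefficients by bounded functions. Throughout, $k$ is a sufficiently large integer, $T=10\sqrt k$ and $\rho=30T$.

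**Lemma 4.2.** Let $\Phi$ be real entire, with $|\Phi|\le e^k$ on $|w|\le\rho$. There is a real function $v$, vanishing outside $[-T,T]$, such that $\mathcal Wv=\Phi+O(w^{k+1})$ and
$$\big|v(x)-\mathbb E[\Phi(x+\mathrm iZ);\,|Z|\le T]\big|\le e^{-k}\qquad(|x|\le T).$$

*Proof.* The Taylor coefficients of $\Phi$ satisfy $|a_j|\le e^k\rho^{-j}$. Put
$$\Phi_k(w)=\sum_{j\le k}a_jw^j,\qquad P(x)=\sum_{j\le k}a_j\mathrm{He}_j(x)=\mathbb E\,\Phi_k(x+\mathrm iZ).$$
Then $\mathcal WP=\Phi_k$. With norms taken under the Gaussian measure, $\|P\|_2^2=\sum_{j\le k}a_j^2j!\le2e^{2k}$.

Since $\sqrt2/30<e^{-3}$, we have $|\Phi-\Phi_k|\le e^{-2k}$ on $|w|\le\sqrt2T$. For $|x|\le T<|y|$, we have $|\Phi_k(w)|\le e^k(1+|w|/\rho)^k\le e^{y^2/4}$. Integrating gives
$$\big|P(x)-\mathbb E[\Phi(x+\mathrm iZ);|Z|\le T]\big|\le2e^{-2k}\qquad(|x|\le T).\tag{4.8}$$

It remains to truncate $P$ without changing its moments. Let $U$ be a polynomial of degree at most $k$. Gaussian hypercontractivity gives $\|U\|_4\le3^{k/2}\|U\|_2$ (Janson, 1997, Chapter 5). By interpolation, $\|U\|_2\le3^k\|U\|_1$.

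Since $\mathbb P(|Z|>T)\le e^{-50k}$, Cauchy–Schwarz gives $\|U\|_1\le2\mathbb E[|U|;|Z|\le T]$. Hölder's inequality then gives
$$|\mathbb E[PU;|Z|>T]|\le\|P\|_2\|U\|_4e^{-12.5k}\le e^{-2k}\,\mathbb E[|U|;|Z|\le T].$$
By Hahn–Banach, there is a function $v_0$ supported on $[-T,T]$ with $|v_0|\le e^{-2k}$ and $\mathbb E[v_0U]=\mathbb E[PU;|Z|>T]$ for all such $U$. Take $v=P\mathbf 1_{[-T,T]}+v_0$ and use (4.8). ∎

The next lemma is the source of the double exponential.

**Lemma 4.3.** For each $0<\epsilon\le1/2$, there are real entire functions $A,B$ such that
$$A(w)A(-w)+B(w)B(-w)=1,\qquad B'(0)\ge c,$$
and
$$|A(w)|+|B(w)|\le C\exp(C_1y^2/\epsilon)\qquad(|w|\le e^{1/\epsilon}).$$
The constants $c$, $C$ and $C_1\ge1$ do not depend on $\epsilon$.

*Proof.* **Construction of $B$.** Let $\alpha=1/(1+\epsilon)$, and let $E_\alpha(\zeta)=\sum_j\zeta^j/\Gamma(1+\alpha j)$ be the Mittag-Leffler function. We claim that, with principal powers and uniformly in $\epsilon$,
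$$|E_\alpha(\zeta)|\le C\exp\big((\operatorname{Re}\zeta^{1/\alpha})_+\big).\tag{4.9}$$
For $|\zeta|\le2$, this follows from the series. Otherwise we use the Hankel representation (Gorenflo et al., 2014):
$$E_\alpha(\zeta)=\frac1{2\pi\mathrm i}\int_{\mathcal C_\vartheta}\frac{t^{\alpha-1}e^t}{t^\alpha-\zeta}\,dt+\frac1\alpha e^{\zeta^{1/\alpha}}\mathbf 1\{|\arg\zeta|<\alpha\vartheta\}.$$
Here $\pi/2<\vartheta<\pi$ and $|\arg\zeta|\ne\alpha\vartheta$. The contour consists of the unit arc $|\arg t|\le\vartheta$ and the two rays leaving its endpoints.

Choose $\vartheta\in\{2\pi/3,5\pi/6\}$ so that $\big||\arg\zeta|-\alpha\vartheta\big|\ge\pi/18$. The denominator is then bounded away from zero, and $|e^t|\le e^{-|t|/2}$ on the rays. This proves (4.9).

For a small absolute constant $b_0>0$, define
$$B(w)=b_0\,\frac{E_\alpha(\mathrm iw^2)-E_\alpha(-\mathrm iw^2)}{2\mathrm iw}=b_0\sum_{j\ge0}\frac{(-1)^jw^{4j+1}}{\Gamma(1+\alpha(2j+1))}.$$
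This function is real, entire and odd. It satisfies $B'(0)\ge b_0$, and $|B|\le Cb_0$ on the unit disc. Its modulus is invariant under conjugation and under multiplication of $w$ by $\mathrm i$. We may therefore assume $0\le\theta\le\pi/4$.

In this sector, $\operatorname{Re}(\mathrm iw^2)^{1/\alpha}\le0$ and
$$\operatorname{Re}(-\mathrm iw^2)^{1/\alpha}=r^{2+2\epsilon}\sin\big(2(1+\epsilon)\theta-\pi\epsilon/2\big).$$
Thus (4.9) gives
$$|wB(w)|\le Cb_0\exp\big(r^{2+2\epsilon}(3\theta-\epsilon)_+\big).\tag{4.10}$$
If $r\le e^{1/\epsilon}$, then $r^{2\epsilon}\le e^2$. Also $(3\theta-\epsilon)_+\le9\theta^2/(4\epsilon)$ and $r\theta\le\pi y/2$. This proves the growth bound for $B$.

We also need a bound on the unbounded region $\Sigma=\{|xy|<2\}$. There $r^2\theta\le\pi$. If the exponent in (4.10) is nonzero, then $r^2\le3\pi/\epsilon$, so $r^{2\epsilon}\le C$ and the exponent is bounded. Hence
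$$|B(w)|\le\frac{Cb_0}{1+|w|}\qquad(w\in\Sigma).\tag{4.11}$$
Fix $b_0$ so that $|B|\le1/2$ on $\Sigma$.

**Construction of $A$.** We must factor $1+B^2$ as $A(w)A(-w)$. We use $1+\mathrm iB$ in the first and third quadrants and $1-\mathrm iB$ in the other two. We join these smoothly across the axes, and restore analyticity by solving a $\bar\partial$ equation.

Fix a smooth odd function $\eta:\mathbb R\to[-1,1]$ with $\eta=1$ on $[1,\infty)$. Define
$$A_0(w)=\begin{cases}\sqrt{1+B^2}\,\exp\big(\mathrm i\eta(xy)\arctan B\big),&|xy|<2,\\ 1+\mathrm i\eta(xy)B,&|xy|>1.\end{cases}$$
The two definitions agree on their overlap, because $\sqrt{1+z^2}\,e^{\pm\mathrm i\arctan z}=1\pm\mathrm iz$ for $|z|<1$. The function $A_0$ is smooth, is real on $\mathbb R$, and satisfies
$$A_0(w)A_0(-w)=1+B(w)^2,\qquad|A_0|\le C(1+|B|).$$

With $\bar\partial=(\partial_x+\mathrm i\partial_y)/2$, we have $\bar\partial A_0=\Xi A_0$, where
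$$\Xi(w)=-\tfrac12\,\overline w\,\eta'(xy)\arctan B(w)$$
on $\Sigma$ and $\Xi=0$ elsewhere. The function $\Xi$ is smooth and even, and $\Xi(\overline w)=\overline{\Xi(w)}$. By (4.11), it is bounded by an absolute constant. Put
$$N(w)=\frac1\pi\int_\Sigma\frac{\Xi(\zeta)}{w-\zeta}\,d^2\zeta .$$

The region $\Sigma$ is covered by $\{|y|\le2\min(1,1/|x|)\}$ and its reflection in the diagonal. Its intersection with any disc of radius $t\ge1$ therefore has area at most $C\log(2t)$. Splitting the integral into the unit disc about $w$ and dyadic annuli gives
$$|N(w)|\le C+C\sum_{j\ge0}(j+2)2^{-j}\le C .$$

Since $1/(\pi w)$ is the fundamental solution of $\bar\partial$, we have $\bar\partial N=\Xi$. The symmetries of $\Xi$ show that $N$ is odd and is real on $\mathbb R$. Hence $A=A_0e^{-N}$ is real entire, with $A(w)A(-w)=1+B(w)^2$ and $|A|\le C(1+|B|)$. As $B$ is odd, the lemma follows. ∎

**Lemma 4.4.** For $m\in\{1,2\}$, there is a smooth $1$-Lipschitz function $u:\mathbb R\to\mathbb R^m$, with $\|u(z)\|\le1/2$, that has the following properties.

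(a) If $m=1$, then $u$ is nondecreasing, $\mathbb Eu(Z)>0$, and $\mathbb E[Zu(Z)]\ge c(\log k)/\sqrt k$. If $m=2$, then $\mathbb E[Zu_2(Z)]\ge c/\sqrt{\log k}$.

(b) The orthonormal Hermite coefficients $g_j$ of
$$g(t)=\mathbb E\big[\langle u(Z),u(Z')\rangle\mid Z-Z'=\sqrt2\,t\big]$$
satisfy $g_1=\dots=g_k=0$ and $\sum_j4^jg_j^2\le1/16$.

(c) For real $t$, $|\mathcal Wu_m(\mathrm it)|\le e^{t^2/8}$.

*Proof.* We first construct a function $u^0$, bounded by an absolute constant, that satisfies (a) and
$$H_{u^0}(w)=1+O(w^{k+1}).\tag{4.12}$$

**The case $m=2$.** Apply Lemma 4.3 with $\epsilon=1/\log\rho$, and put $\lambda=10^{-3}\sqrt{\epsilon/C_1}$. On $|w|\le\rho$, both $A(\lambda w)$ and $B(\lambda w)$ are bounded by
$$C\exp(10^{-6}y^2)\le Ce^{0.09k}\le e^k .$$
Apply Lemma 4.2 to these two functions to obtain $u^0_1$ and $u^0_2$. Both are bounded by $1+C\,\mathbb E\exp(10^{-6}Z^2)$. They satisfy (4.12), and $\mathbb E[Zu^0_2(Z)]=\lambda B'(0)\ge c/\sqrt{\log k}$.

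**The case $m=1$.** Define
$$\Psi(w)=\exp\int_0^w\frac{\cosh1-\cos\zeta}{1+\zeta^2}\,d\zeta .$$
The integrand is real, entire and even, so $\Psi(w)\Psi(-w)=1$. On the real axis the integrand is comparable to $1/(1+x^2)$, and at $x+\mathrm iy$ its modulus is at most $Ce^{|y|}/(1+x^2)$. These facts and Cauchy's estimate give
$$\Psi'(x)\asymp\frac1{1+x^2},\qquad|\Psi'(w)|+|\Psi''(w)|\le\frac{\exp(C_2e^{|y|})}{1+x^2}.\tag{4.13}$$

Let $\lambda=(\log k)/(4\rho)$ and $\Phi(w)=\Psi'(\lambda w)$. On $|w|\le\rho$ we have $|\Phi|\le\exp(C_2k^{1/4})\le e^k$. Let $v$ be the function given by Lemma 4.2.

For $|y|\le T$, convexity gives $e^{\lambda|y|}\le1+k^{1/4}|y|/\rho\le1+|y|/C_2$. By (4.13),
$$|\Phi(x+\mathrm iy)-\Phi(x)|\le C\lambda|y|e^{|y|}\Phi(x).$$
Also $\Phi(x)\ge c/\log^2k$ for $|x|\le T$. Lemma 4.2 therefore gives $v=(1+o(1))\Phi$ uniformly on $[-T,T]$. In particular, $0\le v\le2\Phi$ on $\mathbb R$.

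Let $u^0$ be the primitive of $\lambda v$ with $\mathbb Eu^0(Z)=1$. It is nondecreasing, and its total variation is at most $2\int\Psi'\le C$. Since $(\mathcal Wu^0)'=\lambda\mathcal Wv$, we have
$$\mathcal Wu^0(w)=\Psi(\lambda w)+O(w^{k+2}).$$
This gives (4.12) and $\mathbb E[Zu^0(Z)]=\lambda\Psi'(0)\ge c(\log k)/\sqrt k$.

**Smoothing.** In either case, multiply $u^0$ by a positive absolute constant so that $\|u^0\|\le1/2$. Set
$$u(z)=\mathbb E\,u^0\big(z/2+\sqrt3Z/2\big).$$
This function is smooth, and Gaussian integration by parts gives $\|u'\|\le1$. Smoothing preserves monotonicity, and $\mathcal Wu(w)=\mathcal Wu^0(w/2)$. This proves (a) and (c).

Define $g^0$ from $u^0$ as $g$ is defined from $u$. The identity $\mathcal Wg(\sqrt2w)=H_u(w)$ gives $g_j=2^{-j}g^0_j$. Property (b) now follows from (4.12) and $|g^0|\le1/4$. ∎

**The hard links.** Take $m=1$ for one-bit responses and $m=2$ otherwise. We choose a base law $\nu$ and a map $\chi$ into the unit sphere of $\mathbb R^m$. Writing $\mathbb E_0$ for expectation under $\nu\otimes\nu$, we require
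$$\mathbb E_0[\chi(Y)\mid O]=0,\qquad\mathbb E_0[\chi(Y)\chi(Y')^\top\mid O]=b(O)I_m,\qquad|b|\le1.\tag{4.14}$$

- *One-bit responses.* Let $\nu$ be uniform and $\chi(y)=y$. Then $b=S$.
- *Categorical responses.* Let $\nu$ be uniform on $\{1,2,3\}$ and $\chi(y)=(\cos\frac{2\pi y}3,\sin\frac{2\pi y}3)$. Then $b=1/2$ when the labels agree, and $b=-1/4$ otherwise.
- *Real responses.* Let $\nu$ be the Fejér law with characteristic function $(1-4|t|)_+$, and let $\chi(y)=(\cos y,\sin y)$. For every nonzero integer $j$ and real $t$, we have $\mathbb E_0e^{\mathrm ijY+\mathrm it(Y-Y')}=0$. Thus $Y$ modulo $2\pi$ is uniform and independent of $Y-Y'$. Averaging over this uniform angle and over the sign of $Y-Y'$ gives (4.14), with $b=\frac12\cos(Y-Y')$.

Given $Z=z$, let $Y$ have density $1+\langle u(z),\chi(y)\rangle$ with respect to $\nu$. In the one-bit model this means $f=u$. In every model, $\mathbb E[\chi_m(Y)X]=m^{-1}\mathbb E[Zu_m(Z)]\beta^*$, which justifies the remark after Theorem 3.7.

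The fixed linear map $a\mapsto\int\psi\,\langle a,\chi\rangle\,d\nu$ is injective. Hence $\|F'(0)\|\ge c\,\mathbb E[Zu_m(Z)]$. Choose $k=\lceil4\kappa(C\tau)\rceil$, with $C$ large and then $\tau_0$ small. Lemma 4.4(a) gives $\|F'(0)\|\ge\tau$.

By (4.14), the law $P_\beta$ of one observation $(\Delta x,O)$ has density
$$1+b(O)\,g(\langle\Delta x,\beta\rangle/\sqrt2)\ \ge\ 3/4$$
with respect to a fixed product measure. In particular, $H_f=\mathbb E_0S+\mathbb E_0[Sb]\,H_u$, so $k(f)>k$. Bounding Kullback–Leibler divergence by chi-square divergence and using Lemma 4.4(b), we obtain
$$\mathrm{KL}(P_\beta\|P_{\beta'})\le\frac83\sum_{j>k}g_j^2\big(1-\langle\beta,\beta'\rangle^j\big)\le\frac43\|\beta-\beta'\|^2\sum_{j>k}jg_j^2\le\frac{2^{-k}}{12}\|\beta-\beta'\|^2.\tag{4.15}$$

**Reduction to testing.** We use a packing of the same form as Yi et al. There is a set $\mathcal Q$ of at least two $(s-1)$-sparse unit vectors in $\mathbb R^{p-1}$, with pairwise distances at least $1/2$ and $\log|\mathcal Q|\ge cd$. For $p\le4$, take $\{\pm e_1\}$. Otherwise apply the sparse Varshamov–Gilbert bound with sparsity $\min\{s-1,\lfloor(p-1)/4\rfloor\}$ (Massart, 2007, Lemma 4.10).

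Consider the vectors $(\sqrt{1-\xi^2},\xi a)$ for $a\in\mathcal Q$, where
$$\xi^2=\min\Big\{\frac14,\ \frac{2^k\log|\mathcal Q|}{2n}\Big\}.$$
They are $\xi/2$-separated in $\operatorname{dist}$. By (4.15), the divergences between their $n$-fold product laws are at most $\frac12\log|\mathcal Q|$.

Birgé's form of Fano's inequality bounds the smallest success probability of any test by the larger of $2e/(2e+1)$ and $\max\mathrm{KL}/\log|\mathcal Q|$ (Massart, 2007, Corollary 2.18). Every estimator therefore has maximal risk at least $c\xi$. Since $2^{k/2}\ge e^{\kappa(C\tau)}$, the theorem follows. ∎

### 4.5 Proof of Theorem 3.9

**Upper bound.** Write $h=fG$ with $|f|\le1$, and let $F=\mathcal Wf$. Then $\widehat h(t)=G(t)F(-\mathrm it)$. The excess $E=(|\widehat h|-G)_+$ is $2$-Lipschitz and at most one. Thus $\|E\|_q\le\delta$ implies $\|E\|_\infty\le2\sqrt\delta$.

Put $R=\sqrt{\log(1/\delta)}$ and $L=\sqrt{\log R}$. We have $|F(\mathrm it)|\le3$ for $|t|\le R$. Lemma 4.1, applied to $F/3$, gives
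$$|F(w)|\le C\qquad(|w|\le L).\tag{4.16}$$
Use the Schwarz lemma for $|t|\le L$, and the bound $|\widehat h|\le G+E$ for $|t|>L$. In both ranges,
$$|\widehat h(t)-F(0)G(t)|\le C|t|G(t)/L+E(t).$$
Hence $\omega_q(\delta)\le C/L+\delta\le C/L$.

**Lower bound.** Take $u$ from Lemma 4.4 with $m=2$, and put $h=u_2G$. By property (b),
$$|\widehat h(t)|^2\le e^{-t^2}H_u(\mathrm it)=\mathbb E\big[g(Z)e^{\mathrm i\sqrt2tZ}\big]\le G(t)^2+2^{-k}.$$
Together with property (c), this gives
$$E(t)\le\min\{2^{-k/2},e^{-3t^2/8}\}\le2^{-k/4}e^{-3t^2/16}.$$
So $\|E\|_q\le\delta$ when $k=\lceil C\log(1/\delta)\rceil$.

For this $k$, property (a) gives $F'(0)\ge c/L$, where $F=\mathcal Wu_2$. By (4.16) and Cauchy's estimates,
$$|F(\mathrm it)-F(-\mathrm it)|\ge2F'(0)|t|-C|t|^3/L^3\ge c|t|/L\qquad(|t|\le1).$$
The odd part of $\widehat h$ therefore has $L^q$ norm at least $c/L$. Since $G$ is even, $\|\widehat h-aG\|_q\ge c/L$ for every $a$. Finally, $L^2=\frac12\log\log(1/\delta)$. ∎
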